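\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\passk}{\text{Pass@}k}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Split Runoff: How Should Tests Vote?\\ Universally Optimal Code Selection with Adversarial Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language model writes both the candidate codes and the tests, its incorrect tests can share the mistakes of its incorrect codes.
Known optimality guarantees for selection from the pass matrix exclude this by assuming conditional independence.
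We determine what can be guaranteed when the incorrect tests are arbitrary.
The answer is a single rule, \emph{split runoff}: each test divides one vote among the surviving codes that pass it, and the code with the fewest votes is removed.
Suppose that one code is correct, and make any assumption on the honest tests that is closed, convex and invariant under renaming the codes.
We prove that the minimax Pass@$k$ converges to exactly $\min(1,k/L)$ for an explicit integer $L$, and that split runoff places the correct code in the top $L$ without being told the assumption.
When the honest tests are correct and have a constant margin, $O(k^2\log n)$ tests suffice for $n$ codes, and this order is optimal.
We then allow $s$ correct codes, with honest tests that accept correct and incorrect codes independently at rates $\alpha$ and $\beta$.
If a fraction $\rho$ of the tests is honest, Pass@1 can be kept bounded away from zero as $n$ grows if and only if $\rho\,\E[(\alpha/\beta)^s]>1$.
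We also determine the reciprocal of the optimal Pass@1 up to rounding.
\end{abstract}

\section{Introduction}

A common way to improve code generation is to sample many codes and many tests, execute every code on every test, and rank the codes from the resulting pass matrix~\citep{codet}.
The tests come from the same model as the codes.
If that model misreads the specification, it writes incorrect codes together with tests that confirm them.

Two lines of work give this problem a notion of optimality.
\citet{b4} ask whether an optimal selection strategy exists, and derive a Bayesian one from independence assumptions and chosen priors.
\citet{aces} propose ACES, which weights each test by its leave-one-out agreement with the others, and prove that its closed-form weights approximate oracle weights in expectation.
Their proof needs tests that are helpful on average and independent given correctness, and they leave correlated tests open.
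Shared mistakes violate the assumptions of both analyses, and the effect can be large.
Section~\ref{sec:analysis} gives a matrix on which $90\%$ of the tests are perfect and the closed-form ACES weights rank the correct code 101st.

What can be guaranteed if nothing is assumed about the incorrect tests?
They can imitate the honest ones, so that several codes look equally correct, and Pass@$k$ is then limited by the number of such codes.
This number depends on how the honest tests behave, so one would expect each assumption about them to call for its own algorithm.
We show that \emph{one ranking is optimal under all convex, symmetric assumptions at once}.

The reason is an identity.
Let each test divide one vote equally among the codes it passes in a set $W$.
Multiply the honest votes received by the correct code by $|W|$.
The result is exactly the mass of tests needed to make all codes in $W$ look equally correct (Theorem~\ref{thm:identity}).
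Now repeatedly remove the code with the fewest votes.
If the correct code loses a round among $k+1$ codes, its share was at most $1/(k+1)$.
By the identity, the assumption then permits an instance on which no rule reliably finds it in $k$ attempts.

The voting rule is classical (Section~\ref{sec:related}). Our contributions concern its optimality and the limits of selection:
\begin{itemize}
\item \textbf{Exact minimax Pass@$k$.} For pools with one correct code, we compute the limiting minimax Pass@$k$ of every closed, convex, symmetric model, with arbitrary dependence among codes. Split runoff attains the smallest possible list size in all of these models (Theorem~\ref{thm:main}).
\item \textbf{Optimal budget and forced weights.} For correct tests with a constant margin, its budget of $O(k^2\log n)$ tests cannot be improved (Proposition~\ref{prop:budget}). No other weighting by pass counts has the same guarantee (Proposition~\ref{prop:unique}).
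\item \textbf{A sharp threshold for several correct codes.} We add adversarial tests to the model of \citet{aces} and find how many correct codes are needed to overcome them. The optimal Pass@1 lies between $1/\ell$ and $1/\lfloor\ell\rfloor$ for an explicit $\ell$, up to an arbitrarily small error (Theorem~\ref{thm:many}).
\end{itemize}

\section{Theoretical Foundations}

We first describe the tests and then relate vote shares to the power of an adversary.

\subsection{Problem Setup}

Fix $n$ codes, indexed by $[n]$.
Each of $m$ tests produces a column $B_{:,j}\in\mathcal X^n$, where $\mathcal X$ is a finite ordered set.
For pass/fail tests $\mathcal X=\{0,1\}$, and larger sets cover judges that give scores.
A \emph{rule} maps $B$ to a ranking, possibly at random.
$\passk$ is the probability that its top $k$ contains a correct code.

Let $H$ be a nonnegative measure on $\mathcal X^n$ of total mass $|H|\le1$.
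Independently for each $j$, test $j$ is \emph{honest with column $x$} with probability $H(x)$, and is \emph{unconstrained} with probability $1-|H|$.
An adversary sees the correct codes and all honest columns, and then fills in the unconstrained columns.
The rule is not told which tests are honest.

Until Section~\ref{sec:many}, exactly one code $c$ is correct, as when the pool holds one representative of each behavior.

\subsection{Honest Tests and Models}

Write $x^{c\leftrightarrow i}$ for $x$ with coordinates $c$ and $i$ exchanged.

\begin{definition}[Honesty]
$H$ is \emph{honest for $c$} if $H(x)\ge H(x^{c\leftrightarrow i})$ whenever $x_c>x_i$.
It is \emph{sound for $c$} if $x_c=\max_i x_i$ whenever $H(x)>0$.
\end{definition}

A sound measure is honest, because the exchanged column has mass zero.
Correct tests are sound, since the correct code passes them.
Independently sampled tests therefore always fit this framework: let $H$ be the part of their law that comes from correct tests.
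The incorrect codes may fail these tests in any joint pattern.
Honesty also covers tests that accept codes independently, with probability $\alpha$ for $c$ and $\beta_i\le\alpha$ for code $i$, and all mixtures of such tests.

A permutation $\pi$ of $[n]$ acts by $(\pi x)_{\pi(i)}=x_i$ and $(\pi H)(\pi x)=H(x)$.

\begin{definition}[Model]
A \emph{model} $\cH$ is a nonempty set of pairs $(c,H)$, with $H$ honest for $c$, such that
(i) $(c,H)\in\cH$ implies $(\pi(c),\pi H)\in\cH$ for every $\pi$, and
(ii) for each $c$ the set $\{H:(c,H)\in\cH\}$ is closed and convex.
The model is \emph{sound} if all its pairs are.
The \emph{worst-case} $\passk$ of a rule is its infimum over $(c,H)\in\cH$ and all adversaries.
\end{definition}

One model says that at least $60\%$ of the tests are correct and that each incorrect code fails at least half of them.
Bounds on how often pairs or triples of incorrect codes pass together give further models.
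So does a complete specification of $H$ that is exchangeable in the incorrect codes.

\subsection{Measuring the Cost of Deception: The Imitation Identity}

For $W\subseteq[n]$ and a column $x$, let $M$ be the set of codes in $W$ with the largest entry.
The \emph{vote share} of $i\in W$ is $\sigma_i(W,x)=\mathbf 1[i\in M]/|M|$.
For $c\in W$, define
\begin{equation}
\Gamma_H(W)=|W|\sum_x H(x)\,\sigma_c(W,x).
\end{equation}
For $i\in W$, let $H_i$ be the average of $\pi H$ over the permutations $\pi$ that fix every code outside $W$ and send $c$ to $i$.
If $(c,H)$ belongs to a model, so does $(i,H_i)$.
The smallest measure that dominates all of these alternatives is $\max_{i\in W}H_i$.

\begin{theorem}[Imitation Identity]\label{thm:identity}
If $H$ is honest for $c\in W$, then
\[
\sum_x\max_{i\in W}H_i(x)=\Gamma_H(W).
\]
\end{theorem}

\begin{proof}
Each $H_i$ is an average of measures honest for $i$, so it is honest for $i$.
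Composing with a transposition shows that $H_{i'}(x)=H_i(x^{i\leftrightarrow i'})$ for $i,i'\in W$.
Hence $H_i(x)\ge H_{i'}(x)$ whenever $x_i\ge x_{i'}$, which gives
$\max_{i\in W}H_i(x)=\sum_{i\in W}\sigma_i(W,x)H_i(x)$.
Sum over $x$.
By relabeling, $\sum_x\sigma_i(W,x)H_i(x)=\sum_x\sigma_c(W,x)H(x)$ for each of the $|W|$ values of $i$.
\end{proof}

When $\Gamma_H(W)\le1$, one distribution of columns is consistent with every code in $W$ being correct.
This leads to the \emph{imitation costs} and the \emph{list size} of a model:
\begin{equation}
\Gamma_r=\min\{\Gamma_H(W):(c,H)\in\cH,\ c\in W,\ |W|=r\},\qquad
L=\max\{r\le n:\Gamma_r\le1\}.
\end{equation}
The minimum exists by compactness, and $L\ge1$ because $\Gamma_H(\{c\})=|H|$.

For binary tests, $\Gamma_H(\{c,i\})=|H|+\sum_xH(x)(x_c-x_i)$.
The last term is the total discriminative power, in the sense of \citet{aces}, of the honest tests against code $i$.
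Larger sets $W$ measure information that this pairwise quantity misses.

\section{Split Runoff: Universally Optimal Selection}

We give a ranking for general models and then a lottery that exploits several correct codes.

\subsection{One Correct Code: A Single Optimal Ranking}

\emph{Split runoff} starts with all codes surviving and repeats the following steps.
\begin{enumerate}
\item Let $W$ be the set of surviving codes.
\item Compute $S_i=\frac1m\sum_j\sigma_i(W,B_{:,j})$ for $i\in W$.
\item Remove a code with the smallest $S_i$ and give it the lowest free position in the ranking.
\end{enumerate}
On a pass matrix, a test passed by $N\ge1$ survivors has weight $1/N$.
The rule has no parameters and takes $O(n^2m)$ operations.
The version with \emph{cap} $R$ takes $W$ to be any $R$ survivors while more than $R$ remain.
Thus $R=n$ is the original rule.
A smaller cap serves only to reduce the test budget in models that are not sound.

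\begin{theorem}[Universal Optimality]\label{thm:main}
Let $\cH$ be any model, with list size $L$.
\begin{enumerate}
\item[(a)] For all $m$ and $k$, every rule has worst-case $\passk\le k/L$, even if it knows $\cH$.
\item[(b)] Let $L\le k<R\le n$ and $\gamma=\Gamma_{k+1}-1>0$. Split runoff with cap $R$ has worst-case
\[
\passk\ \ge\ 1-n^{R-1}\exp\left(-\frac{m\gamma^2}{2(1+\gamma)R}\right).
\]
If $\cH$ is sound, then $R$ may be replaced by $k+1$ in this bound, whatever the cap.
\item[(c)] As $m\to\infty$, the best worst-case $\passk$ converges to $\min(1,k/L)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
In particular, suppose that some rule, designed for a given model and a given $k$, guarantees $\passk>k/(k+1)$.
Then uncapped split runoff guarantees $\passk\to1$ while knowing neither the model nor $k$.
For $k<L$, the value $k/L$ is attained by shuffling its top $L$ codes, and only this last step uses the model.

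Part (b) extends to pools with several correct codes.
Assume that each correct code, together with the incorrect ones, satisfies the model.
The last correct code to be removed faces only incorrect codes, so the same proof applies after a union bound over the correct codes.

Universality does not increase the order of the test budget.

\begin{proposition}[Test Budget]\label{prop:budget}
Let $3\le k<n$.
In every sound model with $\Gamma_{k+1}\ge2$, split runoff has $\passk\ge1-1/n$ once $m\ge4(k+1)^2\ln n$.
There is such a model in which, for $m\le k^2\ln n/144$, every rule has worst-case Pass@$k'$ at most $k'n^{-1/4}+n^{-1/8}$ for all $k'$.
\end{proposition}

The weights $1/N$ are also forced.

\begin{proposition}[Uniqueness of the Weights]\label{prop:unique}
Let $n\ge3$, and give weight $f(N)$ to a binary test passed by $N$ codes.
Suppose that $f$, restricted to $\{1,\dots,n-1\}$, is not a nonnegative multiple of $1/N$.
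Then there are a sound model with $L\le n-1$ and an adversary for which the correct code has the strictly lowest weighted score, with probability tending to one as $m\to\infty$.
\end{proposition}

The proofs are in Appendices~\ref{app:budget} and~\ref{app:unique}.

\subsection{Several Correct Codes: A Sharp Threshold}\label{sec:many}

Several correct codes can be harder to imitate than one, because the adversary must reproduce their joint behavior.
We quantify this in the conditionally independent model of \citet{aces}, with adversarial tests added.

Let $Y$ be the set of correct codes and $s=|Y|\ge1$.
Let $G$ be a measure of mass $\rho\in(0,1]$ on $\{(\alpha,\beta):0<\beta<\alpha\le1\}$.
A test is honest with probability $\rho$.
It then draws its own $(\alpha,\beta)$ from $G/\rho$ and accepts codes independently, with probability $\alpha$ in $Y$ and $\beta$ outside $Y$.
All other tests are unconstrained.

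Let $F_b$ be the distribution function of $\Bin(s,b)$.
For real $\tau\ge1$, with $0^0=1$, put
\begin{equation}\label{eq:phi}
\psi_{s,\tau,b}(t)=\tau\int_0^1\bigl((1-v)F_b(t-1)+vF_b(t)\bigr)^{\tau-1}dv,
\qquad
\Phi_s(\tau)=\int\E_{X\sim\Bin(s,\alpha)}\,\psi_{s,\tau,\beta}(X)\,dG .
\end{equation}
For integer $\tau$, this is the analogue of $\Gamma_\tau$.
If $Y$ competes with $\tau-1$ disjoint sets of $s$ incorrect codes, and each test splits its vote among the sets with the most passes, then $Y$ receives honest votes of mass $\Phi_s(\tau)/\tau$.

The function $\Phi_s$ is continuous and strictly increasing, from $\rho$ at $\tau=1$ to $\int(\alpha/\beta)^s\,dG$ at infinity (Appendix~\ref{app:many}).
If this limit exceeds one, let $\tau_s$ solve $\Phi_s(\tau_s)=1$. Otherwise let $\tau_s=\infty$.
A \emph{lottery} is a probability vector $w$ on the codes, computed from $B$.

\begin{theorem}[Threshold and Optimal Pass@1]\label{thm:many}
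Let $\ell=\min(\tau_s,n/s)$.
\begin{enumerate}
\item[(a)] For all $m$ and $k$, every rule has worst-case $\passk\le k/\lfloor\ell\rfloor$, even if it knows $s$ and $G$.
If $\int(\alpha/\beta)^s\,dG\le1$, the adversary can make the law of $B$ the same for all sets $Y$ of size $s$.
\item[(b)] For every $G$ and $\varepsilon>0$ there is a constant $C$ with the following property.
For all $n\ge C$, $m\ge C\ln n$ and $1\le s\le n$, there is a lottery that satisfies $w(Y)\ge1/\ell-\varepsilon$ with probability at least $1-\varepsilon$, for every $Y$ of size $s$ and every adversary.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:many}.
At or below the threshold, the pass matrix can be made useless.
Above it, Pass@1 stays bounded away from zero however many incorrect codes there are, with only logarithmically many tests.
The two bounds on Pass@1 agree, up to $\varepsilon$, whenever $\ell$ is an integer.

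\textbf{Proof idea.}
Part (a) uses disjoint candidate sets, whereas part (b) must handle candidate sets that overlap in any pattern.
Selecting from a maximal disjoint family would lose a factor of $s$.
We avoid this loss with Finner's inequality, which shows that overlapping sets, counted fractionally, are at least as costly to imitate as disjoint ones.
The resulting lottery for bounded $s$ depends only on a resolution parameter, and knows neither $s$ nor $G$.
A second lottery handles large $s$.
Both enumerate subsets of bounded size and are intended to establish the limit, not for deployment.

\section{Analysis}\label{sec:analysis}

We evaluate the general results in concrete cases. All numbers in this section are exact calculations.

\textbf{A model with no independence.}
For $0<\rho\le1$ and $0\le\beta\le1$, let $\cH_{\rho,\beta}$ consist of the binary pairs $(c,H)$ with $x_c=1$ on the support of $H$, with $|H|\ge\rho$, and with $H(x_i=1)\le\beta|H|$ for all $i\ne c$.
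In words, at least a fraction $\rho$ of the tests is correct, and each incorrect code passes at most a fraction $\beta$ of these.

\begin{corollary}\label{cor:johnson}
Let $h$ be the piecewise linear interpolation of $N\mapsto1/N$ at the positive integers.
In $\cH_{\rho,\beta}$,
\[
\Gamma_r=\rho\,r\,h\bigl(1+(r-1)\beta\bigr).
\]
If $\beta<\rho$, then $L\le(1-\beta)/(\rho-\beta)$ for every $n$.
If $\beta\ge\rho$, then $L=n$, and no rule beats a random ranking in the worst case.
\end{corollary}

\begin{proof}
The number $N$ of passing codes in $W$ has mean at most $1+(r-1)\beta$ under $H/|H|$.
Since $h$ is convex and decreasing, Jensen's inequality gives the lower bound on $\Gamma_r$.
For equality, take $|H|=\rho$ and let $N$ have exactly this mean while taking only the nearest integer values.
Choose the $N-1$ passing incorrect codes uniformly from $W\setminus\{c\}$.
The bound on $L$ follows from $h(u)\ge1/u$.
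If $\beta\ge\rho$, let the incorrect codes pass independently with probability $\beta$.
This gives $\Gamma_n\le\rho(1-(1-\beta)^n)/\beta\le1$.
\end{proof}

Table~\ref{tab:values} compares split runoff with majority voting.
When $\rho\beta+1-\rho>\rho$, the adversary sends the correct code to last place under majority voting by letting exactly the incorrect codes pass every unconstrained test.

\begin{table}[h]
\centering
\caption{Worst-case rank of the correct code in $\cH_{\rho,\beta}$ as $m\to\infty$, for $n\ge8$.}
\label{tab:values}
\begin{tabular}{lcccccc}
\toprule
$(\rho,\beta)$ & $(.7,.5)$ & $(.7,.6)$ & $(.7,.65)$ & $(.5,.2)$ & $(.3,.1)$ & $(.3,.2)$\\
\midrule
Majority voting & $1$ & $n$ & $n$ & $n$ & $n$ & $n$\\
Split runoff (optimal) & $1$ & $3$ & $6$ & $2$ & $3$ & $7$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Agreement can reward a shared mistake.}
Take $n=201$ codes and $m=500$ tests.
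Only the correct code passes the first $450$ tests.
Exactly one block of $100$ incorrect codes passes the other $50$.
The average discriminative power is $0.85$, far above the threshold $2\sqrt{\ln2/m}<0.08$ of \citet{aces}, but their independence assumption fails.
Their ACES-C weight is $\max(0,A_j-\frac12)\,p_j(1-p_j)$, where $A_j$ is the leave-one-out AUC and $p_j$ is the pass rate.
A perfect test has weight at most $100/n^2$.
A block test has $A_j\ge100/101$, and hence weight at least $4950/n^2$.
Since $50\cdot4950>450\cdot100$, the whole block outranks the correct code.
Under split runoff, the correct code always has share at least $0.9$ and ranks first.

\textbf{Discriminative power does not determine robustness.}
Let $\rho=0.2$ in Theorem~\ref{thm:many}.
Tests with $(\alpha,\beta)=(0.35,0.05)$ cross the threshold with a single correct code.
Tests with $(\alpha,\beta)=(0.9,0.6)$ have the same difference $\alpha-\beta$, but can be made useless unless there are at least four correct codes.

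\section{Related Work}\label{sec:related}

\textbf{Code selection with generated tests.}
CodeT~\citep{codet} scores groups of codes that pass the same tests.
The closest works to ours are $\mathcal B^4$~\citep{b4} and ACES~\citep{aces}, whose guarantees rest on conditional independence in the manner of \citet{ds}.
\citet{menet} analyze selection heuristics as estimators of correctness and compare their signal-to-noise ratios.
For general verifiers, \citet{fuse} estimate accuracies from unlabeled moments, and \citet{ising} model dependence by Ising distributions.
To our knowledge, the minimax Pass@$k$ under arbitrary incorrect tests had not been determined.

\textbf{Adversarial evaluation.}
\citet{svc} find good items with a minority of reliable raters and a few trusted ratings, and \citet{csv} study list-decodable learning more generally.
\citet{mv} recover most labels from a few verified ones and about $n^r$ reviewers, each rating $r$ items with error rate $p$, provided that the honest fraction exceeds $(2-2p)^{-r}$.
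Our threshold has a similar form and uses the same kind of masking argument.
Its exponent is the number of correct codes, no labels are verified, and we also locate the optimal success probability.
Masking goes back to the contamination model of \citet{huber}.
The left side of Theorem~\ref{thm:identity} is the quantity behind maximal leakage~\citep{issa}, and \citet{hughes} characterized list sizes for adversarial channels by a related symmetrization.
The bound on $L$ in Corollary~\ref{cor:johnson} has the form of the bound of \citet{johnson}.
Proposition~\ref{prop:budget} follows the idea of the semirandom clique lower bound of \citet{steinhardt}.

\textbf{Voting and ranking.}
Split runoff is known as Split-IRV~\citep{dp} and, for approval ballots, as reverse sequential proportional approval voting~\citep{skowron}.
These works study its axiomatic properties.
\citet{durand} explains the resistance of instant runoff to manipulation through candidates with an above-average score in every subset.
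Our upper bound uses this observation for subsets above a given size.
\citet{prs} select lists by maximum likelihood under specified noise models.
Honesty is a transposition condition of the kind used in ranking and selection by \citet{eaton}, where it makes the top observation the most likely winner.
What we add is that the elimination threshold coincides with the adversary's imitation threshold in every model.
Lemma~\ref{lem:allocation} combines \citet{finner} with an allocation argument in the style of \citet{border}, and our lottery for large $s$ maximizes Nash welfare~\citep{abm}.

\section{Conclusion}

When incorrect tests are arbitrary, the optimal ranking does not depend on which convex, symmetric assumption is made about the honest ones.
Weighting each test by the reciprocal of its number of surviving passers, and eliminating codes from the bottom, attains the smallest possible list size.
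With several correct codes and conditionally independent honest tests, the ratios $\alpha/\beta$ give a sharp threshold for selection.

These are worst-case results, and we have not measured benchmark performance.
Rules that rely on benign incorrect tests, or on correct behaviors being sampled often, can do better when those assumptions hold.
Interleaving such a ranking with split runoff preserves both guarantees within a factor of two in rank.
Two questions remain open: the exact Pass@1 between $1/\ell$ and $1/\lfloor\ell\rfloor$ in Theorem~\ref{thm:many}, and an exactly optimal rule for several correct codes under arbitrary dependence.

\appendix

\section{Proofs and Theoretical Details}

This section proves Theorem~\ref{thm:main} (\ref{app:main}), Propositions~\ref{prop:budget} and~\ref{prop:unique} (\ref{app:budget}, \ref{app:unique}), and Theorem~\ref{thm:many} (\ref{app:many}).

\subsection{Proof Preliminaries}

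Throughout, $J$ is the set of honest tests.

\paragraph{Concentration.}
Let $\bar Z$ be the average of $m$ independent variables in $[0,1]$, with $\E\bar Z=\mu$.
Hoeffding's inequality bounds each of $P(\bar Z\ge\mu+t)$ and $P(\bar Z\le\mu-t)$ by $e^{-2mt^2}$.
The Chernoff bound gives $P(\bar Z\le a)\le\exp(-m(\mu-a)^2/(2\mu))$ for $0\le a<\mu$.

\begin{lemma}[\citealp{finner}]\label{lem:finner}
Let $x_1,\dots,x_n$ be independent, and let each of finitely many events $A_e$ depend only on the coordinates in a set $Y_e$.
If $q_e>0$ and $\sum_{e:i\in Y_e}q_e\le1$ for every $i$, then $P(\bigcap_eA_e)\le\prod_eP(A_e)^{q_e}$.
\end{lemma}

\begin{lemma}[Masking]\label{lem:mask}
Consider finitely many instances with correct sets $Y_a$ and honest measures $H_a$.
If $\sum_x\max_aH_a(x)\le1$, the adversary can give $B$ the same law in all of them.
If there are $L$ instances and the $Y_a$ are disjoint, every rule has $\passk\le k/L$ in at least one.
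\end{lemma}

\begin{proof}
Choose a probability measure $\nu\ge\max_aH_a$.
In instance $a$, draw the unconstrained columns independently from $(\nu-H_a)/(1-|H_a|)$.
If $|H_a|=1$, there are no such columns and $\nu=H_a$.
In every instance the columns are then independent with law $\nu$.
A list of $k$ codes meets at most $k$ disjoint sets, so the $L$ success probabilities sum to at most $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Universal Optimality)}\label{app:main}

\paragraph{Step I: The converse.}
Choose $(c,H)$ and $W$ attaining $\Gamma_L\le1$.
The $L$ pairs $(i,H_i)$, for $i\in W$, belong to $\cH$ by symmetry and convexity.
Theorem~\ref{thm:identity} and Lemma~\ref{lem:mask} give (a).

\paragraph{Step II: $\Gamma_r$ is nondecreasing.}
Let $(c,H)\in\cH$ and $c\in W'\subseteq W$, and form the measures $H_i$ with respect to $W$.
Using $H_i(x)=H_c(x^{c\leftrightarrow i})$,
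\[
\Gamma_H(W)=\sum_x\max_{i\in W}H_i(x)\ \ge\ \sum_{i\in W'}\sum_x\sigma_i(W',x)H_i(x)
=|W'|\sum_x\sigma_c(W',x)H_c(x).
\]
The right side equals $\Gamma_{H_c}(W')$, which is at least $\Gamma_{|W'|}$ because $(c,H_c)\in\cH$.

\paragraph{Step III: The correct code survives.}
The scores in a round sum to one, so the removed code has score at most $1/|W|$.
Unconstrained tests contribute nonnegative shares.
Hence, if $c$ is not in the top $k$, there is a set $W\ni c$ with $k+1\le|W|\le R$ and
\begin{equation}\label{eq:bad}
\frac1m\sum_{j\in J}\sigma_c(W,B_{:,j})\le\frac1{|W|}.
\end{equation}
Fix such a set $W$, of size $r$.
The variables $\mathbf 1[j\in J]\,\sigma_c(W,B_{:,j})$ are independent and lie in $[0,1]$.
By Step II their mean is $\mu=\Gamma_H(W)/r\ge(1+\gamma)/r$.
The function $(\mu-1/r)^2/\mu$ increases for $\mu\ge1/r$, so \eqref{eq:bad} has probability at most $\exp(-m\gamma^2/(2(1+\gamma)r))$.
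At most $n^{R-1}$ sets of size at most $R$ contain $c$.
A union bound gives the first claim of (b).

\paragraph{Step IV: Sound models.}
Fix $W\ni c$ of size $r\ge k+1$ and a column $x$ with $x_c=\max_ix_i$.
Let $N$ be the number of codes in $W$ with this top value.
Draw a uniform $(k+1)$-subset $V$ of $W$, and give share zero to codes outside $V$.
The $N$ top codes have equal expected shares, so
\[
\frac{k+1}{r}\,\E\bigl[\sigma_c(V,x)\mid c\in V\bigr]\le\frac1N=\sigma_c(W,x).
\]
Sum this inequality over the honest columns.
If \eqref{eq:bad} holds for $W$, it follows that \eqref{eq:bad} holds for some $(k+1)$-subset containing $c$.
The union bound therefore needs only these sets, of which there are at most $n^k$.
This completes (b).

\paragraph{Step V: The limit.}
By (b) with $R=n$, the top $L$ contains $c$ with worst-case probability tending to one.
This is also true, trivially, when $L=n$.
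Shuffling the top $L$ gives $\passk\to\min(1,k/L)$, which matches (a). \qed

\subsection{Proof of Proposition~\ref{prop:budget} (Test Budget)}\label{app:budget}

If $\Gamma_{k+1}\ge2$, then $L\le k$ by Step II above, and $\gamma\ge1$.
Theorem~\ref{thm:main}(b) bounds the failure probability by $n^k e^{-m/(4(k+1))}\le1/n$.

For the lower bound, put $\beta=1/(k+1)$ and $\rho=4\beta$.
Let honest tests have mass $\rho$, accept $c$, and accept each other code independently with probability $\beta$.
These pairs form a sound model with $\Gamma_{k+1}=4(1-(1-\beta)^{k+1})\ge4(1-1/e)>2$.
Let $c$ be uniform.

\paragraph{Step I: An auxiliary law.}
Define a law $Q$ as follows.
Form a set $W$ from $c$ and each other code independently with probability $\theta=n^{-3/4}$.
Draw all entries independently, from $\Ber(\rho)$ in the rows of $W$ and from $\Ber(\beta)$ in the other rows.
Given $(W,B)$, the code $c$ is uniform on $W$.
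Under $Q$, any list of $k'$ codes therefore contains $c$ with probability at most $k'\,\E[1/|W|]\le k'/(n\theta)=k'n^{-1/4}$.

\paragraph{Step II: The adversary simulates $Q$.}
Under $Q$, set $J=\{j:B_{cj}=1\}$.
Then $(c,J)$ has the same law as in the model.
Given $(c,J)$, the other rows restricted to $J$ are independent.
Each has law $\Ber(\beta)^J$ in the model and $(1-\theta)\Ber(\beta)^J+\theta\,\Ber(\rho)^J$ under $Q$.
Since $(\rho-\beta)^2/(\beta(1-\beta))=9/k$, the $\chi^2$ divergence of the second law from the first is $\theta^2((1+9/k)^{|J|}-1)$.
Relative entropy is at most $\chi^2$ and adds over independent rows.
The relative entropy between the two laws of $(c,J,B_{:,J})$ is thus at most
\[
n\theta^2\,\E(1+9/k)^{|J|}=n^{-1/2}(1+9\rho/k)^m\le n^{-1/2}e^{36m/k^2}\le n^{-1/4}.
\]
By Pinsker's inequality, their total variation distance is at most $n^{-1/8}$.
The adversary draws the remaining columns from their conditional law under $Q$ given $(c,J,B_{:,J})$.
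This does not increase the distance, and Step I finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:unique} (Uniqueness of the Weights)}\label{app:unique}

By the hypothesis on $f$, there are $\varepsilon_1,\dots,\varepsilon_{n-1}$ with
$\sum_N\varepsilon_N/N>0>\sum_Nf(N)\varepsilon_N$.
Scale them so that $|\varepsilon_N|\le1/n$.
Generate a column by choosing its number of passers $N$ uniformly from $\{1,\dots,n-1\}$, letting $c$ pass with probability $N/n+\varepsilon_N$, and choosing the other passers uniformly.
Let $H$ be the restriction of this law to $x_c=1$, and let the adversary supply the rest.
The relabelings of $(c,H)$ form a sound model with
\[
\Gamma_n=1+\frac{n}{n-1}\sum_N\frac{\varepsilon_N}{N}>1,
\]
so $L\le n-1$.
The expected weighted score of $c$ per test, minus the average over all codes, is $\frac1{n-1}\sum_Nf(N)\varepsilon_N<0$.
All other codes have equal expected scores, so each exceeds that of $c$.
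The law of large numbers gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:many} (Threshold and Optimal Pass@1)}\label{app:many}

Write $x(Y)=\sum_{i\in Y}x_i$, and let $H_Y$ be the honest measure when $Y$ is the correct set.

\paragraph{Step I: Properties of $\Phi_s$ and the converse.}
For fixed $(\alpha,\beta)$, the likelihood ratio of an honest column against $\Ber(\beta)^n$ is $\lambda(x(Y))$, where
\[
\lambda(t)=\Bigl(\frac\alpha\beta\Bigr)^t\Bigl(\frac{1-\alpha}{1-\beta}\Bigr)^{s-t}.
\]
The function $\lambda$ is nondecreasing, and $\lambda(s)>\lambda(s-1)$.
Evaluating the integral over $v$ in \eqref{eq:phi} shows that the integrand of $\Phi_s(\tau)$ equals
\begin{equation}\label{eq:abel}
\sum_{t=0}^s\lambda(t)\bigl(F_\beta(t)^\tau-F_\beta(t-1)^\tau\bigr)
=\lambda(s)-\sum_{t=0}^{s-1}\bigl(\lambda(t+1)-\lambda(t)\bigr)F_\beta(t)^\tau .
\end{equation}
This is continuous in $\tau$ and increases strictly from $1$ to $(\alpha/\beta)^s$.
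It is at most $\tau$, since $\psi_{s,\tau,\beta}\le\tau$.
Dominated and monotone convergence give the stated properties of $\Phi_s$.
Moreover $\Phi_s(\tau)\le\rho\tau$, so $1/\tau_s\le\rho$.

Take $L=\lfloor\ell\rfloor$ disjoint sets $Y_1,\dots,Y_L$ of size $s$.
Under $\Ber(\beta)^n$, the variable $\max_ax(Y_a)$ has distribution function $F_\beta^L$.
By \eqref{eq:abel},
\[
\sum_x\max_aH_{Y_a}(x)\le\int\E_{x\sim\Ber(\beta)^n}\,\lambda\bigl(\max_ax(Y_a)\bigr)\,dG=\Phi_s(L)\le1 .
\]
Taking the maximum over all $s$-sets instead gives the bound $\int\lambda(s)\,dG=\int(\alpha/\beta)^s\,dG$.
Lemma~\ref{lem:mask} now proves both claims of (a).

\paragraph{Step II: Splitting a vote among overlapping sets.}
Fix an integer resolution $K$ and put $d=K^2+1$.
A \emph{claim} is a pair $e=(Y_e,\tau_e)$ with $1\le|Y_e|\le K$ and $\tau_e\in\{1,1+1/K,\dots,K\}$.
An \emph{election} is a set of at most $d$ claims that carries a probability vector $\theta$ satisfying
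\begin{equation}\label{eq:load}
\sum_{e:\,i\in Y_e}\theta_e\tau_e\le1\qquad\text{for every code }i.
\end{equation}
For each election, fix one such $\theta$, and let $U$ be the union of its sets.
Then $|U|\le Kd$.

\begin{lemma}[Allocation]\label{lem:allocation}
For every election and every $b\in(0,1)$, there are functions $a_e^b:\{0,1\}^U\to[0,1]$ with $\sum_ea_e^b\le1$ such that, for $x\sim\Ber(b)^U$,
\[
\E\bigl[a_e^b(x)\mid x_{Y_e}\bigr]=\theta_e\,\psi_{|Y_e|,\tau_e,b}\bigl(x(Y_e)\bigr).
\]
\end{lemma}

\begin{proof}
Claims with $\theta_e=0$ receive zero and can be ignored.
Abbreviate $\psi_e=\psi_{|Y_e|,\tau_e,b}(x(Y_e))$.
Consider the following transportation problem.
Each column $x$ has supply $P(x)$.
Each pair $(e,z)$, with $z\in\{0,1\}^{Y_e}$, has demand $\theta_e\E[\psi_e\mathbf 1[x_{Y_e}=z]]$ and can be served by the columns that agree with $z$.
A feasible flow, divided by $P(x)$, gives the required functions.
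By the max-flow min-cut theorem, such a flow exists if
\begin{equation}\label{eq:hall}
\sum_e\theta_e\E[\psi_e\mathbf 1_{A_e}]\le P\Bigl(\bigcup_eA_e\Bigr)
\end{equation}
for all events $A_e$ that depend only on $x_{Y_e}$.

Let $v$ be uniform on $[0,1]$ and independent of $x$, and let $F$ be the distribution function of $x(Y_e)$.
The variable $V=(1-v)F(x(Y_e)-1)+vF(x(Y_e))$ is uniform on $[0,1]$, and $\psi_e=\E[\tau_eV^{\tau_e-1}\mid x]$.
Since $u^{\tau_e-1}$ is nondecreasing,
\[
\E[\psi_e\mathbf 1_{A_e}]\le\int_{1-P(A_e)}^1\tau_eu^{\tau_e-1}\,du=1-P(A_e^c)^{\tau_e}.
\]
By \eqref{eq:load}, Lemma~\ref{lem:finner} applies with $q_e=\theta_e\tau_e$.
Together with the weighted arithmetic--geometric mean inequality, it gives
\[
P\Bigl(\bigcap_eA_e^c\Bigr)\le\prod_eP(A_e^c)^{\theta_e\tau_e}\le\sum_e\theta_eP(A_e^c)^{\tau_e}.
\]
The last two displays imply \eqref{eq:hall}.
\end{proof}

\paragraph{Step III: A lottery for bounded $s$.}
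In each election, estimate the background pass rate of test $j$ from the codes outside $U$, and score the claims:
\[
b_j=\frac{1+\sum_{i\notin U}B_{ij}}{2+n-|U|},\qquad
S_e=\frac1m\sum_ja_e^{b_j}(B_{U,j}).
\]
Call a claim $e$ \emph{plausible} if $S_e>(1+1/K)\theta_e-1/(Kd)$ in every election that contains it.
No election consists entirely of plausible claims, since its scores would sum to more than one.

It follows that no probability vector on the plausible claims satisfies \eqref{eq:load}.
Otherwise, take a vertex of the polytope of such vectors.
The left sides of \eqref{eq:load} sum to at most $K^2$, so at most $K^2$ of these constraints are tight.
The vertex then has at most $K^2+1=d$ nonzero entries, and its support is an election of plausible claims, a contradiction.

Apply the minimax theorem to the matrix with entries $\tau_e\mathbf 1[i\in Y_e]$.
It yields a lottery $w$ with
\begin{equation}\label{eq:cover}
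w(Y_e)\ge1/\tau_e\qquad\text{for every plausible claim }e.
\end{equation}
If no claim is plausible, take any $w$.
This construction uses only $B$ and $K$.

Now suppose that $e=(Y,\tau)$ is a claim, that $Y$ is the correct set, and that $\Phi_s(\tau)\ge1+1/K$.
Fix an election containing $e$ and an honest test with parameters $(\alpha,\beta)$.
All codes outside $U$ are incorrect.
Hence $b_j$ is independent of $B_{U,j}$, and $b_j-\beta\to0$ in probability as $n\to\infty$, uniformly in $\beta$ and in the election.
The laws $\Ber(\beta)^{U\setminus Y}$ and $\Ber(b)^{U\setminus Y}$ are within total variation distance $Kd|b-\beta|$.
Given $b_j=b$ and $B_{Y,j}=z$, Lemma~\ref{lem:allocation} therefore shows that the expected allocation to $e$ is at least
\[
\theta_e\,\psi_{s,\tau,b}\bigl(z(Y)\bigr)-Kd\,|b-\beta|.
\]
For fixed $K$, only finitely many functions $b\mapsto\psi_{s,\tau,b}(t)$ occur, and each is uniformly continuous on $[0,1]$.
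Thus, for $n\ge n_0(K)$,
\[
\E\bigl[\mathbf 1[j\in J]\,a_e^{b_j}(B_{U,j})\bigr]\ge\theta_e\Phi_s(\tau)-\frac1{2Kd}\ge\Bigl(1+\frac1K\Bigr)\theta_e-\frac1{2Kd}.
\]
These variables are independent over $j$, and unconstrained tests only add to $S_e$.
There are at most $(K^2n^K)^d$ elections.
By Hoeffding's inequality and \eqref{eq:cover},
\begin{equation}\label{eq:small}
P\bigl(w(Y)<1/\tau\bigr)\le(K^2n^K)^d\exp\Bigl(-\frac{m}{2K^2d^2}\Bigr).
\end{equation}

\paragraph{Step IV: A lottery for large $s$.}
We may assume that $\varepsilon<\rho$. Put $w_0=\rho-\varepsilon$ and
\[
g(\alpha,\beta)=\frac{1}{w_0+(1-w_0)e^{-\kappa(\alpha-\beta)}}.
\]
As $\kappa\to\infty$, $\int g\,dG\to\rho/w_0>1$.
Fix $\kappa,\eta>0$ with $\int g\,dG\ge1+3\eta$, and then an integer $r$ with $2\kappa e^{2\kappa}/\sqrt r\le\eta$.
Assume that $s\ge r$.

For an $r$-set $T$ of codes, let $\bar B_j(T)$ be the fraction of $T$ that passes test $j$, and put $u_j(T)=e^{\kappa\bar B_j(T)}$.
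Extend $u_j$ linearly to distributions on $r$-sets.
Let $D$ maximize $\sum_j\ln u_j(D)$.
The lottery $w$ draws $T\sim D$ and then a uniform member of $T$.
Fix an $r$-set $T^*\subseteq Y$.
The derivative of the objective at $D$ in the direction of $T^*$ is nonpositive, so
\begin{equation}\label{eq:kkt}
\frac1m\sum_{j}\frac{u_j(T^*)}{u_j(D)}\le1 .
\end{equation}

Let $f(T)=|T\cap Y|/r$, so that $w(Y)=\E_{T\sim D}f(T)$.
For $j\in J$, put $\mu_j(T)=\beta_j+(\alpha_j-\beta_j)f(T)$ and $v_j(T)=e^{\kappa\mu_j(T)}$, again extended linearly.
The variables $\mathbf 1[j\in J]\,|\bar B_j(T)-\mu_j(T)|$ lie in $[0,1]$ and have mean at most $1/(2\sqrt r)$.
Also $0\le g\le1/w_0$.
By Hoeffding's inequality, except with probability $n^re^{-m/(2r)}+e^{-2m\eta^2w_0^2}$,
\begin{equation}\label{eq:event}
\max_T\frac1m\sum_{j\in J}|\bar B_j(T)-\mu_j(T)|\le\frac1{\sqrt r},
\qquad
\frac1m\sum_{j\in J}g(\alpha_j,\beta_j)\ge1+2\eta .
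\end{equation}
All values of $u_j$ and $v_j$ lie in $[1,e^\kappa]$, and $|u_j(T)-v_j(T)|\le\kappa e^\kappa|\bar B_j(T)-\mu_j(T)|$.
On the event \eqref{eq:event}, therefore,
\[
\frac1m\sum_{j\in J}\Bigl|\frac{u_j(T^*)}{u_j(D)}-\frac{v_j(T^*)}{v_j(D)}\Bigr|
\le\frac1m\sum_{j\in J}\Bigl(|u_j(T^*)-v_j(T^*)|+e^\kappa|u_j(D)-v_j(D)|\Bigr)
\le\frac{2\kappa e^{2\kappa}}{\sqrt r}\le\eta .
\]
Convexity of the exponential gives
\[
\frac{v_j(D)}{v_j(T^*)}=\E_{T\sim D}\,e^{-\kappa(\alpha_j-\beta_j)(1-f(T))}\le w(Y)+(1-w(Y))\,e^{-\kappa(\alpha_j-\beta_j)} .
\]
If $w(Y)\le w_0$, then $v_j(T^*)/v_j(D)\ge g(\alpha_j,\beta_j)$ for all $j\in J$.
The honest tests alone would then contribute at least $1+\eta$ to the left side of \eqref{eq:kkt}, a contradiction.
Hence, on the event \eqref{eq:event}, $w(Y)>\rho-\varepsilon\ge1/\tau_s-\varepsilon$.

\paragraph{Combining.}
If $\ell=n/s$, use the uniform lottery.
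Otherwise $\ell=\tau_s<\infty$.
For $s\ge r$, use Step IV.
For the finitely many $s<r$ with $\tau_s<\infty$, choose a single $K\ge\max(r,2/\varepsilon)$ such that each of them satisfies
\[
K\ge\tau_s+\varepsilon,\qquad \Phi_s(\tau_s+\varepsilon/2)\ge1+1/K.
\]
The grid of Step II then contains some $\tau\in[\tau_s+\varepsilon/2,\tau_s+\varepsilon]$.
Step III applies to the claim $(Y,\tau)$, and $1/\tau\ge1/\tau_s-\varepsilon$.
The constants $\kappa,\eta,r,K$ depend only on $G$ and $\varepsilon$.
For a large enough $C$, the failure probabilities in \eqref{eq:small} and \eqref{eq:event} are at most $\varepsilon$ whenever $n\ge C$ and $m\ge C\ln n$.
This proves (b). \qed

\end{document}
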